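# False Jumps and Degrees of Freedom of the LAD Fused Lasso Signal Approximator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LAD fused lasso signal approximator (LAD-FLSA) is a robust estimator of a sparse and blocky signal. Its fit usually has more blocks than the signal, and we determine how many more. For the fusion penalty alone, we give an exact finite-sample formula for the probability of recovering the jumps. This probability has a sharp ceiling that does not depend on the noise. For long blocks, the ceiling approaches one only if the jumps alternate and all interior blocks have about the same length, twice that of the end blocks. At low noise, the number of false jumps of an alternating signal is asymptotically Poisson. For both penalties together, we evaluate the degrees of freedom to within a bounded error per true block. We also show that no tuning rule gives both estimation consistency and sign consistency.

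## 1 Introduction

A copy number profile is constant over long stretches of a chromosome and is often zero. Its measurements contain outliers, and each block of a fitted profile is read as a possible genetic event. It therefore matters how many of the fitted blocks are produced by noise.

Consider the model
$$y_i=\mu_i^0+\varepsilon_i,\qquad i=1,\dots,n,$$
with $\mu^0$ piecewise constant. The LAD-FLSA (Gao and Huang, 2010; Gao, 2021) combines the least absolute deviations loss with the penalty of Tibshirani et al. (2005). It minimizes
$$\sum_{i=1}^n|y_i-\mu_i|+\lambda_1\sum_{i=1}^n|\mu_i|+\lambda_2\sum_{i=1}^{n-1}|\mu_{i+1}-\mu_i|,\tag{1}$$
where $\lambda_1\ge0$ and $\lambda_2>0$. For $\lambda_1=0$ it is called the LAD-FSA.

Most work on jump recovery concerns the squared loss. Rinaldo (2009) proposed sufficient conditions. Qian and Jia (2016) and Rojas and Wahlberg (2014) showed that recovery can fail, notably when consecutive jumps have the same sign. The latter authors used the probability that a random walk bridge stays positive, an idea that we also use. Ghoshal, Goswami and Chatterjee (2026) found the limit law of a single fitted value.

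For the LAD loss, Madrid Padilla and Chatterjee (2022) proved risk bounds, and Ghoshal and Chatterjee (2026) gave a minmax formula for each fitted value. Gao (2021) stated conditions for sign consistency and showed that the number of nonzero fitted blocks is unbiased for the degrees of freedom. Related identities appear in Li and Zhu (2008) and Tibshirani and Taylor (2012). These results do not say how large that number is.

We answer three questions. (1) What is the probability of having no false jump? (2) How is the number of false jumps distributed? (3) What is the value of the degrees of freedom, as a function of the signal and the tuning parameters? Our contributions are the following.

- We compute the recovery probability of the LAD-FSA exactly. Its ceiling over the whole path depends only on the block lengths and jump directions, and we characterize when the ceiling tends to one.
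- We prove finite-sample limits on recovery for arbitrary data-dependent $(\lambda_1,\lambda_2)$. Together these results show that Theorems 2 and 3 of Gao (2021) are false as stated. They also establish the incompatibility suggested in Remark 3 of that paper.
- We obtain a Poisson law for the number of false jumps.
- We give a two-term formula for the degrees of freedom, uniform in both tuning parameters and in the number of blocks. We know of no earlier formula of this kind for a fused lasso.

Section 2 sets up notation. Section 3 treats sign consistency and false jumps, and Section 4 the degrees of freedom. Section 5 gives an example and Section 6 concludes. Proofs are in the Appendix.

## 2 Preliminaries

Suppose $\mu^0$ has $J_0\ge2$ blocks. We use the following notation.

- (I) Block $\mathcal B_j$ has length $b_j$ and level $\nu_j$, and $b_{\min}=\min_j b_j$.
- (II) The jump signs are $s_j=\operatorname{sgn}(\nu_{j+1}-\nu_j)$, with $s_0=s_{J_0}=0$. Block $j$ has $e_j=|s_{j-1}|+|s_j|$ neighbors.
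- (III) Put $\omega_j=s_{j-1}-s_j$. Block $j$ is a *peak*, a *valley* or a *step* according as $\omega_j$ is positive, negative or zero.
- (IV) Put $\ell_j=b_j/|\omega_j|$ and $\ell_{\min}=\min_j\ell_j$. Thus $\ell_j$ is $b_j$ for an end block, $b_j/2$ for an interior peak or valley, and $\infty$ for a step.
- (V) A fit $\hat\mu$ has $\hat J$ blocks, of which $\hat K$ are nonzero. It *recovers the jumps* if $\operatorname{sgn}(\hat\mu_{i+1}-\hat\mu_i)=\operatorname{sgn}(\mu^0_{i+1}-\mu^0_i)$ for all $i$.
- (VI) $\mathcal S$ is the event that, for each pair of adjacent blocks, every observation in the higher block exceeds every observation in the lower one.

We assume throughout:

**(A1)** The errors are i.i.d. with a continuous distribution function $F$, which may depend on $n$, and $F(0)=1/2$.

Write $\operatorname{Sgn}$ for the subdifferential of the absolute value. A vector $\hat\mu$ minimizes (1) if and only if there are $g_i\in\operatorname{Sgn}(y_i-\hat\mu_i)$ and $h_i\in\operatorname{Sgn}(\hat\mu_i)$ such that $W_i=\sum_{k\le i}(g_k-\lambda_1h_k)$ satisfies
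$$W_n=0,\qquad W_i\in-\lambda_2\operatorname{Sgn}(\hat\mu_{i+1}-\hat\mu_i)\quad(i<n).\tag{2}$$
This is the taut string form of the optimality conditions (Dümbgen and Kovac, 2009).

We also need a description of individual jumps. Let $\chi(z)=1$ for $z>0$ and $\chi(z)=-1$ otherwise. For a level $t\in\mathbb R$, put
$$x_i(t)=\chi(y_i-t)+\lambda_1\chi(-t).$$
The edge $(i,i+1)$ has a *left walk*, formed by the nonempty partial sums of $x_i(t),\dots,x_1(t)$. Its *right walk* is formed likewise from $x_{i+1}(t),\dots,x_n(t)$.

- A walk *rises* if its first value outside $(0,2\lambda_2]$ lies above that interval, or if it has no such value and ends above $\lambda_2$.
- A walk *falls* if its first value outside $(-2\lambda_2,0]$ lies below that interval, or if it has no such value and ends at or below $-\lambda_2$.

**Lemma 1.** *For $\lambda_1<1$, (1) has a coordinatewise smallest minimizer $\hat\mu$. It satisfies $\hat\mu_i\le t<\hat\mu_{i+1}$ if and only if, at level $t$, the left walk falls and the right walk rises. The same holds with left and right exchanged.*

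The proof combines the level set decomposition of Chan and Esedoğlu (2005) with the zero-temperature recursion for random field Ising chains (Derrida, Vannimenus and Pomeau, 1978).

## 3 Sign consistency of LAD-FLSA

### 3.1 Jump selection

Let $\lambda_1=0$, and let $\mathcal R(\lambda)$ be the event that some minimizer of (1) with $\lambda_2=\lambda$ recovers the jumps.

For $|w|\le b$, let $\xi(b,w)$ be the nondecreasing vector in $[-1,1]^b$ that has sum $w$ and at most one entry other than $\pm1$. For $0<\lambda\le\ell_{\min}$, start a walk at $-\lambda s_{j-1}$ and take as its increments the entries of $\xi(b_j,\omega_j\lambda)$ in uniformly random order. Let $p_j(\lambda)$ be the probability that this walk stays in $[-\lambda,\lambda]$. It does not depend on $F$ or on the jump sizes.

Finally, consider the sets of sample quantiles
$$Q_j(\lambda)=\operatorname*{argmin}_t\Big\{\sum_{i\in\mathcal B_j}|y_i-t|+\omega_j\lambda t\Big\}.$$
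Let $\mathcal O(\lambda)$ be the event that there are $t_j\in Q_j(\lambda)$ with $\operatorname{sgn}(t_{j+1}-t_j)=s_j$ for all $j<J_0$.

**Theorem 1.** *The event $\mathcal R(\lambda)$ is empty for $\lambda>\ell_{\min}$. For $0<\lambda\le\ell_{\min}$,*
$$P(\mathcal R(\lambda))=P(\mathcal O(\lambda))\prod_{j=1}^{J_0}p_j(\lambda).$$
*Furthermore, with $\Pi=\prod_jp_j(\ell_{\min})$,*
$$P(\mathcal S)\,\Pi\le P(\mathcal R(\ell_{\min}))\le P\Big(\bigcup_{\lambda>0}\mathcal R(\lambda)\Big)\le\Pi .$$

Thus $\Pi$ bounds the success probability of every tuning rule, even one that knows the signal. The bound is attained as the noise scale tends to zero.

**Corollary 1.** *(a) If $J_0$ and the jump signs are fixed and each $b_j/n$ has a positive limit, then*
$$\Pi=\prod_{j=1}^{J_0}\Big(\frac{2\ell_{\min}}{\ell_{\min}+\ell_j}\Big)^{e_j}+o(1).$$

*(b) Put $m_j=\lceil(b_j-|\omega_j|\ell_{\min}-1)/2\rceil$. For an arbitrary sequence of signals, $\Pi\to1$ if and only if $\sum_jm_j/b_j\to0$.*

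When $J_0$ is bounded and $b_{\min}\to\infty$, the condition in (b) says that $\max_j\ell_j/\ell_{\min}\to1$. The jumps must alternate, the interior blocks must have asymptotically equal lengths, and the end blocks must be half as long.

*Remark 1: The squared loss has no such restriction on lengths. For any fixed alternating signal and small fixed $\lambda_2$, its noiseless dual solution is strictly feasible inside each block. Its recovery probability therefore tends to one as the noise vanishes.*

### 3.2 Block selection

The lasso penalty does not restore sign consistency.

**Theorem 2.** *Let $\hat\mu$ be any minimizer of (1), where $\lambda_1\ge0$ and $\lambda_2>0$ may depend on the data.*

*(a) Let $N_0$ be the number of zero coordinates of $\mu^0$ adjacent to a nonzero coordinate. Then*
$$P(\operatorname{sgn}\hat\mu=\operatorname{sgn}\mu^0)\le2^{-N_0}.$$

*(b) Let block $j$ be a peak, let $0<r\le\nu_j$, and put $\theta=1-2F(-r)$. Then*
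$$P\big(\hat\mu\text{ recovers the jumps and exceeds }\nu_j-r\text{ on }\mathcal B_j\big)\le\Big(\frac{2\theta+\sqrt{2/b_j}}{1+\theta}\Big)^{e_j}.$$

*(c) Suppose $F$, $J_0$ and the levels are fixed and $\liminf b_{\min}/n>0$. If $n^{-1}\|\hat\mu-\mu^0\|_2^2\to0$ in probability, then the probability that $\hat\mu$ recovers the jumps tends to zero.*

Part (a) rules out block sign consistency whenever the signal has a zero block.

*Remark 2: The sign consistency proofs in Gao (2021) check the optimality conditions for sums over whole blocks. Condition (2) also constrains every partial sum within a block, and these are the constraints that fail.*

### 3.3 The number of false jumps

From here on, $\hat\mu$ is the smallest minimizer.

**Theorem 3.** *Let $\lambda_1=0$. Suppose $J_0$ is fixed, no block is a step, $\liminf b_{\min}/n>0$ and $P(\mathcal S)\to1$. Suppose also that $\lambda_2/\sqrt n\to\infty$ and $\limsup\lambda_2/\ell_{\min}<1$. Then every true jump is a jump of $\hat\mu$ with probability tending to one. The total variation distance between the law of $\hat J-J_0$ and the Poisson law with mean*
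$$\sum_{\text{peaks}}e_j\log\frac{\ell_j}{\lambda_2}+\sum_{\text{valleys}}e_j\log\frac{\ell_j+\lambda_2}{2\lambda_2}$$
*tends to zero.*

Peaks and valleys differ because ties are broken downward, whereas Theorem 1 allows any minimizer. The proof adapts the independence of the faces of a convex minorant (Groeneboom, 1983; Abramson and Pitman, 2011) to walks of signs.

## 4 Degrees of freedom of LAD-FLSA

Each nonzero block of the smallest minimizer takes the value of one of its own observations. Otherwise (1) would be locally constant in that value, which could then be lowered. The observation used depends only on the ordering of $0,y_1,\dots,y_n$. Hence $\sum_i\partial\hat\mu_i/\partial y_i=\hat K$ almost surely, and $\mathrm{df}(\lambda_1,\lambda_2)=E\hat K$, as in Gao (2021).

Let $\Delta$ be the smallest of the jump sizes and the nonzero $|\nu_j|$. We assume that, for some $\eta\in(0,1)$:

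**(B1)** $\min\{2F(\Delta/2)-1,\ 1-2F(-\Delta/2)\}\ge\lambda_1+\eta$.

**(B2)** $1\le\lambda_2\le\eta\,b_{\min}/3$.

These conditions keep the penalties small relative to the true blocks. They require no moments and no density.

Let $u_j(t)$ and $v_j(t)$ be the probabilities of rising and of falling for an infinite walk whose increments are independent copies of $x_i(t)$, $i\in\mathcal B_j$. These are gambler's ruin probabilities. Define
$$d_j=\int_{t\ne0}(u_j\,dv_j-v_j\,du_j),$$
which depends only on $\lambda_1$, $\lambda_2$ and $F(-\nu_j)$. Define also
$$\kappa_j=\begin{cases}\min\{\lambda_2,\ \sqrt{b_j},\ \ell_j/\lambda_2\},&\nu_j\ne0,\\[2pt] \min\{\lambda_2,\ \sqrt{b_j},\ \ell_j/\lambda_2,\ 1/\lambda_1\},&\nu_j=0.\end{cases}$$

**Theorem 4.** *Under (A1), (B1) and (B2), there is a constant $C$ depending only on $\eta$ such that*
$$\Big|\,\mathrm{df}(\lambda_1,\lambda_2)-\sum_{j=1}^{J_0}\big(b_jd_j+e_j\log\kappa_j\big)\Big|\le CJ_0 .$$

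The first term counts fitted blocks spread through the interior of each true block. The second counts the staircase that forms on each side of a true jump. The next theorem evaluates $d_j$.

**Theorem 5.** *(a) If $\lambda_1=0$, then for every $j$ and every $F$,*
$$d_j=2\int_0^\infty\frac{1}{(1+r)(1+r+\dots+r^{\lfloor2\lambda_2\rfloor})}\ d\Big(\frac{r^{\lceil2\lambda_2\rceil}}{1+r+\dots+r^{\lceil2\lambda_2\rceil}}\Big).$$

*(b) As $\lambda_2\to\infty$, uniformly under (B1) with $\eta$ fixed,*
$$\lambda_2^2\,d_j=o(1)+\begin{cases}\dfrac{\pi^2}{12}(1-\lambda_1^2),&\nu_j\ne0,\\[8pt] \dfrac12\displaystyle\int_{2\lambda_1\lambda_2}^\infty\frac{z^2}{\sinh^2z}\,dz,&\nu_j=0.\end{cases}$$

For example, fix $J_0$ and $\eta$, and take $b_j\asymp n$, $\lambda_2\asymp\sqrt n$ and $\lambda_1=O(n^{-1/2})$. Then
$$\mathrm{df}=(J_0-1)\log n+O(1).$$
Each true jump costs $\log n$ degrees of freedom, however weak the noise.

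*Remark 3: A nonzero step with $\lambda_2\ge\sqrt{b_j}$ contributes $\log b_j+O(1)$. This matches the harmonic number of Sparre Andersen (1954), which counts the pieces of the isotonic regression of noise. The Brownian counterpart of a block interior is the taut string, whose renewal structure is due to Schertzer (2018). Its slope distribution and energy constant were found by Lifshits and Podchishchailov (2025).*

## 5 A numerical example

The simulation signal of Gao (2021) has levels $(0,2,-2,3,0,2)$ and relative block lengths $(.10,.13,.42,.11,.14,.10)$. Here $\ell_{\min}\approx.055n$, and Corollary 1 gives
$$\Pi\to\Big(\frac{.11}{.155}\cdot\frac{.11}{.12}\cdot\frac{.11}{.265}\cdot\frac{.11}{.125}\Big)^2\approx0.056 .$$
Since $N_0=3$, no choice of $(\lambda_1,\lambda_2)$ recovers the block signs with probability above $1/8$.

With normal errors, $\lambda_1=n^{-1/4}$ and $\lambda_2=\sqrt n$, this signal meets all the conditions of Theorems 2 and 3 of that paper, so it is a counterexample to both. Our Theorem 4 gives $\mathrm{df}=\frac{17}{4}\log n+O(1)$, against four true nonzero blocks. The simulations in Gao (2021) count only jumps of size at least $0.1$, which can hide false jumps when the noise is weak.

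## 6 Concluding remarks

The LAD-FLSA depends on the data through their ordering. Reducing the noise therefore makes its false jumps smaller but does not remove them. Their number is controlled by the block lengths and the tuning parameters.

Theorems 1 and 3 concern $\lambda_1=0$, while Theorems 2, 4 and 5 cover both penalties. Theorem 4 is for deterministic tuning parameters. The corresponding count after data-driven tuning, and the case of dependent errors, remain open.

## Appendix

### Proof of Lemma 1

For $A\subset\{1,\dots,n\}$, put
$$V_t(A)=\sum_{i\in A}x_i(t)-\lambda_2\sum_{i<n}|1_A(i+1)-1_A(i)|.$$
Since $|a-b|=\int|1\{a>t\}-1\{b>t\}|\,dt$, the objective (1) equals $\int[C_t-V_t(\{i:\mu_i>t\})]\,dt$, with $C_t$ free of $\mu$. For $t\le t'$,
$$V_t(A\cup A')+V_{t'}(A\cap A')\ge V_t(A)+V_{t'}(A').$$
Hence $V_t$ has a smallest maximizer $A_t$, and $A_{t'}\subset A_t$. These sets are right-continuous in $t$, and they run from the full set to the empty set because $\lambda_1<1$. They are therefore the upper level sets of a minimizer $\hat\mu$. The level sets of any other minimizer maximize $V_t$ for almost every $t$, so $\hat\mu$ is the smallest.

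Restrict the problem at level $t$ to $\{k,\dots,n\}$. Let $r_k$ be its best value with $k\in A$ minus its best value with $k\notin A$. Then $r_k=x_k+[r_{k+1}]$, where $r_{n+1}=0$ and $[\cdot]$ denotes truncation to $[-\lambda_2,\lambda_2]$. Define $l_k$ likewise on $\{1,\dots,k\}$.

Up to a common constant, the best values with $(1_A(i),1_A(i+1))=(0,0),(0,1),(1,0),(1,1)$ are
$$0,\qquad r_{i+1}-\lambda_2,\qquad l_i-\lambda_2,\qquad l_i+r_{i+1}.$$
The smallest maximizer has pattern $(0,1)$ exactly when $r_{i+1}>\lambda_2$ and $l_i\le-\lambda_2$.

The inequality $S+[r_k]>\lambda_2$ is false if $S\le0$ and true if $S>2\lambda_2$. Otherwise it is equivalent to $S+x_k+[r_{k+1}]>\lambda_2$. Iterating shows that $r_{i+1}>\lambda_2$ means that the right walk rises. In the same way, $l_i\le-\lambda_2$ means that the left walk falls. $\square$

### Proof of Theorem 1

The observations are almost surely distinct. Consider a vector with the true jump signs and block values $t_j$. By (2), it is a minimizer if and only if there are $g_i\in\operatorname{Sgn}(y_i-t_j)$, $i\in\mathcal B_j$, such that
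$$\sum_{i\in\mathcal B_j}g_i=\omega_j\lambda\ \text{ for all }j,\qquad |W_i|\le\lambda\ \text{ for all }i.$$
The first requirement forces $\lambda\le\ell_{\min}$, and it can be met exactly when $t_j\in Q_j(\lambda)$. In that case $g$ on $\mathcal B_j$ is $\xi(b_j,\omega_j\lambda)$ arranged by the ranks of the observations.

The second requirement on $\mathcal B_j$ is then an event $\mathcal T_j(\lambda)$ determined by these ranks, and it has probability $p_j(\lambda)$. The event $\mathcal O(\lambda)$ is determined by the order statistics of the blocks. Independence of ranks and order statistics gives the product formula.

The event $\mathcal T_j(\lambda)$ says that all prefix sums of $g$ on $\mathcal B_j$ are at least $-\lambda(1-s_{j-1})$ and all suffix sums are at least $-\lambda(1+s_j)$. If $\omega_j\ge0$, each $g_i$ is nondecreasing in $\lambda$, so $\mathcal T_j(\lambda)$ increases with $\lambda$. Valleys follow by symmetry. Thus every $\mathcal R(\lambda)$ is contained in $\bigcap_j\mathcal T_j(\ell_{\min})$, which gives the upper bound.

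Each $Q_j(\ell_{\min})$ contains an observation of $\mathcal B_j$. Hence $\mathcal S\subset\mathcal O(\ell_{\min})$, which gives the lower bound. $\square$

### Proof of Corollary 1

We use the ballot theorem: a random ordering of $a$ entries $+1$ and $m$ entries $-1$ has a negative prefix sum with probability $\min\{1,m/(a+1)\}$.

(a) For a step, this gives $p_j(\ell_{\min})\le1/(\lfloor b_j/2\rfloor+1)\to0$.

For a peak, the increments have mean $\theta=\ell_{\min}/\ell_j$, which has a positive limit. By Hoeffding's inequality for sampling without replacement, some prefix or suffix longer than $M$ has a negative sum with probability at most $2\sum_{m>M}e^{-m\theta^2/2}$. For fixed $M$, the first and last $M$ increments converge to independent signs with the limiting mean.

A walk of independent signs with mean $\theta$ stays nonnegative forever with probability $2\theta/(1+\theta)$. Let $n\to\infty$ and then $M\to\infty$. Each end that borders another block contributes this factor. At a free end, the constraint holds with probability tending to one. Valleys are symmetric.

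(b) The vector $\xi(b_j,|\omega_j|\ell_{\min})$ has $m_j$ negative entries. We claim that
$$1-\frac{2m_j}{b_j-m_j}\le p_j(\ell_{\min})\le1-\frac{m_j}{b_j}.$$
The upper bound holds because the increment next to a true jump must not have the wrong sign. For the lower bound at a peak, round the exceptional entry down and apply the ballot theorem to prefixes and to suffixes. Valleys are symmetric. A step of length one has $p_j=1$, and for longer steps the lower bound is nonpositive. The claim implies (b). $\square$

### Proof of Theorem 2

(a) Assume $N_0\ge1$. If $\lambda_1\ge1$, then (1) is at least its value at zero plus the fusion penalty. Every minimizer is then constant and has the wrong sign pattern.

Let $\lambda_1<1$, and suppose that $\hat\mu_i=0$ has a positive neighbor. If $y_i>0$, raising $\hat\mu_i$ changes (1) at rate at most $-1+\lambda_1-\lambda_2+\lambda_2<0$. Hence $y_i\le0$. Similarly, a negative neighbor forces $y_i\ge0$. A correct sign pattern therefore prescribes the signs of $N_0$ independent errors.

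(b) On the event in question, $h_i=1$ and $g_i\le\chi(\varepsilon_i+r)$ on $\mathcal B_j$. By (2), the partial sums of $g_i-\lambda_1$ are nonnegative when taken from an end that borders another block. The same then holds for the partial sums of $\chi(\varepsilon_i+r)$, which form a simple walk $S$ with mean increment $\theta$.

With $k=\lfloor b_j/2\rfloor$, the ballot theorem gives
$$\frac{1+\theta}{2}P(S_1,\dots,S_k\ge0)=P(S_1,\dots,S_{k+1}>0)=\frac{ES_{k+1}^+}{k+1}\le\theta+\frac1{2\sqrt{k+1}}.$$
The two ends use disjoint observations, and (b) follows.

(c) A block that maximizes $|\nu_j|$ is a positive peak or a negative valley. Apply (b) or its mirror image to it, and let $n\to\infty$ and then $r\to0$. $\square$

### Proof of Theorem 3

*Step 1: a half-line.* Let $U_1,U_2,\dots$ be independent uniform variables. For $0<\delta\le1$, put $S_m(\delta)=\sum_{i\le m}\chi(U_i-(1-\delta)/2)$. Let $\sigma(\delta)$ be the last $m\ge0$ at which this walk is minimal. As $\delta$ decreases, $\sigma(\delta)$ can only increase.

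Condition on $\sigma(\delta)=m$ and on $U_1,\dots,U_m$. This determines $\sigma$ on $[\delta,1]$. The remaining variables are conditioned only on their walk staying positive, an event of probability $\delta$. So for $\delta'<\delta$, the conditional probability of $\sigma(\delta')=m$ is $\delta'/\delta$.

The change points of $\sigma$ therefore avoid any finite union of intervals $B$ with probability $\exp(-\int_Bd\delta/\delta)$. A simple point process is determined by these avoidance probabilities (Rényi, 1967). Hence the number $N(\theta)$ of nonzero values of $\sigma$ on $[\theta,1]$ is Poisson with mean $\log(1/\theta)$.

For the first minimum, the probability $\delta$ is replaced by $2\delta/(1+\delta)$. The mean is then $\log\{(1+\theta)/(2\theta)\}$.

*Step 2: one block.* Work on $\mathcal S$. Interior blocks are longer than $2\lambda_2$ and end blocks are longer than $\lambda_2$. Lemma 1, at a level separating two adjacent blocks, shows that every true jump is present.

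Consider a peak of length $b$. Put $\theta=\lambda_2/\ell_j$, and choose $\zeta$ with $n^{-1/2}\ll\zeta\ll\theta$. Index levels by $\delta=1-2F(t-\nu_j)$, and let $S_m$ be the partial sums of $x_i(t)$ from the left end of the block. By the Dvoretzky–Kiefer–Wolfowitz and Doob inequalities, with probability tending to one,
$$|S_m-m\delta|\le\zeta b/4\qquad\text{for all }m\le b\text{ and all }t.$$

An edge inside the block can carry a jump only at levels within the range of the block's data, because its two walks must start in opposite directions. At such levels, every increment in a neighboring block is $-1$. Rising then requires a sum exceeding $\theta b$ within the block, so $\delta>\theta-\zeta$.

At these levels, all interval sums in the block exceed $-\lambda_2$. Thus a rising walk stays positive to the end of the block. A falling walk must head toward a neighbor and stay nonpositive to the end of the block.

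Consequently, an upward jump after position $m$ requires a left neighbor, and $m$ must be the last minimum of $S$ on $[0,b]$. Conversely, suppose there is a left neighbor, $\delta\ge\theta+\zeta$, and this last minimum $m$ is nonzero. Then the left walk falls, and the right walk rises because $S_b-S_m\ge S_b>\theta b$.

Extend the block to an infinite i.i.d. sequence. Since $\theta^2b\to\infty$, we have $\sigma(\theta-\zeta)\le b/2$ with probability tending to one. The number of upward jumps in the block then lies between $N(\theta+\zeta)$ and $N(\theta-\zeta)$. These differ with probability $1-(\theta-\zeta)/(\theta+\zeta)\to0$.

So, with probability tending to one, this number equals $N(\theta)$ and agrees with a function of the left half of the block. Downward jumps are counted in the same way from the right half. For valleys, reflection replaces last minima by first minima. Distinct half-blocks are independent, which proves the theorem. $\square$

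### Lemmas for Theorem 4

From now on $\lambda=\lambda_2$, and $C,c>0$ depend only on $\eta$. Fix a block $j$. At level $t$, its increments take two values $\alpha$ and $-\beta$, where $\{\alpha,\beta\}=\{1\pm\lambda_1\}$ and $\alpha,\beta\ge\eta$. Their mean
$$\delta=\delta(t)=1-2F(t-\nu_j)+\lambda_1\chi(-t)$$
is nonincreasing in $t$. By (B1), $|\delta|<\eta$ implies $|t-\nu_j|<\Delta/2$. At such a level, the mean increment is at least $\eta$ in a higher neighbor and at most $-\eta$ in a lower one.

Let $S$ be an infinite walk with the increments of block $j$. For $0\le k\le\infty$, put
$$a_k=P(S_1,\dots,S_k>0),\qquad a_k'=P(S_1,\dots,S_k\le0).$$
The estimates below do not depend on whether the barriers are strict or weak. Each therefore has a mirror image, which exchanges rising and falling, higher and lower, $a$ and $a'$, and $\delta$ and $-\delta$. We use both versions.

By Hoeffding's lemma, $\exp\{\gamma(S_m-m\delta)-m\gamma^2/2\}$ is a supermartingale for every $\gamma$. This gives
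$$P\Big(\max_{m\le k}\pm(S_m-m\delta)\ge h\Big)\le e^{-h^2/2k},\tag{3}$$
and, for $\delta\ge0$,
$$P(\inf_mS_m\le-h)\le e^{-2\delta h},\qquad P(S_m\le0\text{ for some }m\ge k)\le e^{-k\delta^2/2}.\tag{4}$$

**Lemma 2.** *Let $G_k=\{S_1,\dots,S_k\ge0\}$.*

*(a) $P(G_k,\,S_k\le h)\le C(h+1)/k$ and $P(G_k)\le C(\delta^++k^{-1/2})$.*

*(b) For $h\ge1$, $S$ exceeds $h$ before becoming negative with probability at most $C(\delta^++1/h)$.*

*(c) $S$ stays in $[0,2\lambda]$ for $k$ steps with probability at most $C(\lambda/k)e^{-ck/\lambda^2}$.*

*Proof.* (a) Let $q$ be the probability of an upward increment. If $q<\eta/4$, then $\delta<-\eta/2$ and (3) suffices.

Otherwise we use the classical cycle argument. A sequence with sum $s$ has at most $s^+/\alpha$ cyclic shifts whose partial sums are all at least $\alpha$, because the stretch between consecutive good starting points has sum at least $\alpha$. Prefixing an upward increment gives
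$$q\,P(G_k,\,S_k\le h)\le\frac{E[S_{k+1}^+;\ S_{k+1}\le h+\alpha]}{\alpha(k+1)}.$$
Both claims follow, the second with $h=\infty$.

(b) By monotonicity in $q$, we may assume $\delta\ge0$. After exceeding $h$, the walk stays nonnegative for $\lceil h^2\rceil$ more steps with probability at least $1-e^{-1/4}$, by (3). Now apply (a).

(c) The first $\lceil k/2\rceil$ steps contribute the factor $C\lambda/k$, by (a). For $m=\lceil C\lambda^2\rceil$ with $C$ large, we have $P(|S_m|\le2\lambda)\le1/2$. This follows from (3) if $|\delta|\ge\eta/2$, and otherwise from the bound $O(m^{-1/2})$ on binomial probabilities. Apply it to disjoint groups of the remaining steps. $\square$

Integrating the first bound in (a) gives
$$E[e^{-\gamma S_k};\,G_k]\le C/(k\gamma),\qquad 0<\gamma\le4.\tag{5}$$

**Lemma 3.** *Take one side of an edge inside $\mathcal B_j$, and suppose it contains $k$ sites of the block. Let $u(t)$ and $v(t)$ be the probabilities that its walk rises and falls.*

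*(a) For $1\le\kappa\le\min(\lambda,\sqrt k)$,*
$$u\le C(\kappa^{-1}+\delta^+)e^{-\kappa\delta^-},\qquad v\le C(\kappa^{-1}+\delta^-)e^{-\kappa\delta^+}.\tag{6}$$
*The same bounds hold for $(u_j,v_j)$ and for $(a_m,a_m')$ with $m\ge k$.*

*(b) $|u-u_j|\le C(\lambda/k)e^{-ck/\lambda^2}$, $\ |u_j-a_\infty|\le C/\lambda$ and $|a_k-a_\infty|\le Ck^{-1/2}$.*

*(c) If the side leads to a higher block and $|\delta|<\eta$, then $|u-a_k|\le C(1/k+1/\lambda)$.*

*(d) If the side leads to a lower block or to the end of the data, $|\delta|<\eta$ and $k\delta\le\lambda/4$, then $u\le C/\lambda$.*

*Proof.* (a) Let $\tau$ be the smaller of $\lceil\kappa^2\rceil$ and the exit time from $[0,\kappa]$. Rising implies $S_\tau\ge0$, and so do the events defining $u_j$ and $a_m$. By Lemma 2, this has probability at most $C(\delta^++1/\kappa)$.

For $\delta<0$, compare with the driftless walk, whose upward probability is $q_0=\beta/2$. On $\{S_\tau\ge0\}$, the likelihood ratio is
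$$e^{-\tau\,\mathrm{KL}(q_0\|q)}\Big(\frac{q(1-q_0)}{q_0(1-q)}\Big)^{S_\tau/2}\le e^{-\tau\delta^2/2-|\delta|S_\tau}\le e^{1/2-\kappa|\delta|}.$$
The first inequality uses Pinsker's inequality and $\operatorname{logit}'\ge4$. The second holds because $S_\tau>\kappa$ or $\tau\ge\kappa^2$.

(b) The actual and infinite walks share their first $k$ steps, so Lemma 2(c) gives the first bound.

By Lemma 2(b) and (4), the probability that $S$ exceeds $2\lambda$ while still positive, and later becomes nonpositive, is at most
$$C(\delta^++1/\lambda)e^{-4\lambda\delta^+}\le C/\lambda.\tag{7}$$
This gives the second bound. The third follows from Lemma 2(a) if $\delta\le k^{-1/2}$, and otherwise from (4) and (5) with $\gamma=2\delta$.

(c) By (B2) and (3), a walk stays in $(0,2\lambda]$ throughout a neighboring block with probability at most $e^{-c\lambda}$.

A walk that stays positive for $k$ steps but does not rise must either do this or become nonpositive in the neighbor. By (4) and (5), this has probability at most $e^{-c\lambda}+C/k$. A walk that rises without staying positive for $k$ steps is covered by (7).

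(d) We may assume $\lambda\ge16$. The event that the walk stays at or below $\lambda$ within the block and still rises has probability at most $Ce^{-c\lambda}$. This follows from (4) and the first sentence of the proof of (c).

Otherwise, a rising walk exceeds $\lambda/2$ while positive and then gains $\lambda/2-2$ within $k$ steps. By Lemma 2(b) and (3), this has probability at most
$$C(\lambda/k+1/\lambda)\,e^{-\lambda^2/(128k)}\le C/\lambda.\qquad\square$$

Given right-continuous functions $u$ and $v$ with values in $[0,1]$, nonincreasing and nondecreasing respectively, take independent $X,Y\in[-\infty,\infty]$ with $P(X\le t)=v(t)$ and $P(Y>t)=u(t)$. Put
$$\Gamma(u,v)=\tfrac12P(X<Y,\,X\ne0)+\tfrac12P(X<Y,\,Y\ne0).$$
Equivalently,
$$\Gamma(u,v)=P(X<Y)-\tfrac12\{u(0)v(0)+u(0-)v(0-)-2u(0)v(0-)\}.\tag{8}$$

**Lemma 4.** *Suppose that $(u,v)$ and $(\tilde u,\tilde v)$ satisfy (6), and that $|u-\tilde u|+|v-\tilde v|\le\rho/\kappa$ on $I=\{t:|\delta(t)|<D/\kappa\}$. Then*
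$$|\Gamma(u,v)-\Gamma(\tilde u,\tilde v)|\le C\kappa^{-2}\{\rho(1+D)+e^{-D/2}\}.$$

*Proof.* For an interval $I'$, the probability that $X\le t<Y$ for some $t\in I'$ is at most $\sup_{I'}u\cdot\sup_{I'}v$. Split the complement of $I$ into intervals on which $\kappa\delta$ varies by at most one. By (6), their total contribution to $P(X<Y)$ is at most $C\kappa^{-2}e^{-D/2}$.

Given $X$, the probability that such a $t$ exists in $I$ is $\sup\{u(t):t\in I,\ t\ge X\}$. The set over which this supremum is taken is nonempty with probability $\sup_Iv\le C(1+D)/\kappa$. Replacing $u$ by $\tilde u$ therefore changes the probability by at most $C\rho(1+D)/\kappa^2$. Conditioning on $Y$ handles the replacement of $v$.

It remains to compare the products $u(t')v(t)$, $t\le t'$, in (8). If $\delta(t)\le-D/\kappa$ or $\delta(t')\ge D/\kappa$, monotonicity and (6) bound the product for either pair by $C\kappa^{-2}e^{-D/2}$. Otherwise each factor is at most $C(1+D)/\kappa$ and changes by at most $(\rho+Ce^{-D})/\kappa$. $\square$

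### Proof of Theorem 4

Give a jump at $(i,i+1)$ the weight $\frac12(1\{\hat\mu_i\ne0\}+1\{\hat\mu_{i+1}\ne0\})$. The total weight differs from $\hat K$ by at most one. By Lemma 1 and the independence of the two sides, the expected weight at an edge is
$$\Gamma(u^{\rm right},v^{\rm left})+\Gamma(u^{\rm left},v^{\rm right}).$$
The functions $u_j$ and $v_j$ are continuous away from zero by Lemma 2(c), so $d_j=2\Gamma(u_j,v_j)$. Lemma 4 with $D=0$ and $\tilde u=0$ gives $d_j\le C/\lambda^2$.

The edges at true jumps contribute $O(J_0)$. Divide the edges inside $\mathcal B_j$ into two halves. In one half, let $w_k$ be the expected weight at the edge with $k\le b_j/2$ sites of the block on its *near* side. It suffices to prove
$$\sum_{k\le b_j/2}(w_k-d_j)=O(1)+\begin{cases}\log\kappa_j,&\text{if the near side leads to another block,}\\0,&\text{otherwise.}\end{cases}\tag{9}$$

*Step 1: $k>\lambda^2$.* Compare both sides with $(u_j,v_j)$ using Lemma 3(b). Lemma 4 with $\kappa=\lambda$, $\rho=Ce^{-ck/\lambda^2}$ and $D=k/\lambda^2$ gives
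$$|w_k-d_j|\le C\lambda^{-2}e^{-ck/\lambda^2}.$$
These terms sum to $O(1)$. Since $\lambda^2d_j\le C$, it remains to sum $w_k$ over $k\le\min(\lambda^2,b_j/2)$. In this range we take $\kappa=\sqrt k$.

*Step 2: $k>\kappa_j^2$.* Such a $k$ exists only in two cases.

In the first, $\nu_j=0$ and $\kappa_j=1/\lambda_1$. Then $|\delta|\ge\lambda_1$ at every level, so $I$ is empty for $D=\sqrt k/\kappa_j$.

In the second, $\kappa_j=\ell_j/\lambda$, and by symmetry we may take the block to be a peak. Lemma 3(d) gives $u\le C/\lambda$ on both sides when $|\delta|<\lambda/(4b_j)$. Take $\rho=C\sqrt k/\lambda$ and $D=\lambda\sqrt k/(4b_j)$, and note that $D\ge\sqrt k/(8\kappa_j)\ge1/8$.

In either case, Lemma 4 with $\tilde u=0$ gives
$$w_k\le C/b_j+Ck^{-1}e^{-c\sqrt k/\kappa_j}.$$
These terms also sum to $O(1)$.

*Step 3: $k\le K:=\lfloor\min(\kappa_j^2,b_j/2)\rfloor$.* Put $\rho_k=k^{-1/2}+\sqrt k/\kappa_j$ and $D=\eta\rho_k^{-1/2}/4$. On $I$ we have $|\delta|<\eta$ and $k|\delta|\le\lambda/4$.

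By Lemma 4, a change of at most $C(1/k+1/\kappa_j)$ in $u$ and $v$ on $I$ changes $\Gamma$ by at most $C\rho_k^{1/2}/k$. Such changes are negligible, because
$$\sum_{k\le K}\rho_k^{1/2}/k\le\sum_{k\le K}\big(k^{-5/4}+\kappa_j^{-1/2}k^{-3/4}\big)=O(1).$$

If the near side leads to the end of the data, Lemma 3(d) lets us replace both of its probabilities by zero. This proves the second case of (9).

Otherwise, by symmetry, let the near side lead to a lower block. By Lemma 3(d), its rising probability may be replaced by zero. By Lemma 3(c), its falling probability may be replaced by $a_k'$.

The rising probability of the far side may be replaced by $a_\infty$. For a peak, the error is at most $C(\lambda/b_j+1/\lambda)$, by Lemma 3(b). For a step, the far side leads to a higher block, so the error is at most $C(b_j^{-1/2}+1/\lambda)$, by Lemma 3(b) and (c). Both errors are at most $C/\kappa_j$. Hence
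$$\sum_{k\le K}w_k=\sum_{k=1}^K\Gamma(a_\infty,a_k')+O(1).$$

*Step 4: the logarithm.* The product $a_k'a_\infty$ is the probability that $S$ attains its minimum for the last time at $k$. Thus $\sum_{k\ge0}a_k'a_\infty\le1$, and the corrections in (8) sum to at most one.

Put $A=\sum_{k=0}^Ka_k'$. Let $Y$ have survival function $a_\infty$, and put $Z=a_\infty(Y-)$. The sum in Step 3 equals $EA(Y-)+O(1)$.

For $\delta>0$, (4) gives $1-e^{-K\delta^2/2}\le Aa_\infty\le1$. Lemma 2(a) gives $a_\infty\le C\delta^+$, and (6) gives $A\le C\sqrt K$ for $\delta\ge0$. Therefore
$$\frac{1-e^{-cKZ^2}}{Z}\le A(Y-)\le\min\{1/Z,\ C\sqrt K\}.\tag{10}$$
As functions of $Z$, both bounds have integral $\frac12\log K+O(1)$ over $(0,1)$.

By Lemma 3(b), $a_\infty$ is continuous away from zero. So $Z$ is uniform, except that the mass of $[a_\infty(0),a_\infty(0-)]$ is moved to its right endpoint. There are three cases for this interval.

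- If $\nu_j<0$, it is $\{0\}$.
- If $\nu_j>0$, it lies in $[c,1]$, by $\delta(0)\ge\eta$ and (4).
- If $\nu_j=0$, it lies in $[0,CK^{-1/2}]$, because $\delta(0-)=\lambda_1\le K^{-1/2}$.

In each case, moving this mass changes the expectations of the bounds in (10) by $O(1)$. Thus
$$EA(Y-)=\tfrac12\log K+O(1)=\log\kappa_j+O(1),$$
since $1\le\kappa_j^2\le b_j$. This proves (9). $\square$

### Proof of Theorem 5

(a) Let $r$ be the ratio of the downward to the upward probability of an increment. The gambler's ruin formula identifies the integrand with $u_j$ and the integrator with $v_j$. Integration by parts gives $d_j=2\int u_j\,dv_j$.

(b) Put $z=-2\lambda\delta/(1-\lambda_1^2)$. As in Lemma 4, levels with $|z|>D$ contribute at most $Ce^{-cD}$ to $\lambda^2d_j$. Consider $|z|\le D$, treating the two half-lines $t<0$ and $t>0$ separately.

Let $\gamma$ be the nonzero root of $Ee^{-\gamma S_1}=1$. Then $2\lambda\gamma=-2z+o(1)$. Put $f(s)=(1-e^{-\gamma s})/\gamma$, or $f(s)=s$ if $\delta=0$. Let $T$ be the first $m\ge1$ with $S_m\notin(0,2\lambda]$. Optional stopping gives $Ef(S_T)=0$. Overshoots are at most $2$, so
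$$2\lambda u_j\Big(\frac{e^{2z}-1}{2z}+o(1)\Big)=E[\,|S_T|;\ S_T\le0\,]+o(1).$$

Let $c_-$ and $c_+$ be the mean absolute values of the first nonpositive and first positive values of the driftless walk with increments $\alpha$ and $-\beta$. For fixed $m$, its first $m$ steps can be coupled with those of $S$ with failure probability $o(1)$. By Lemma 2(a), either walk stays positive beyond time $m$ with probability at most $Cm^{-1/2}+o(1)$. The right side above is therefore $c_-+o(1)$, uniformly. Together with the mirror argument, this gives
$$2\lambda u_j=c_-\frac{ze^{-z}}{\sinh z}+o(1),\qquad 2\lambda v_j=c_+\frac{ze^{z}}{\sinh z}+o(1).$$

For a driftless walk, the mean strict ascending and mean absolute weak descending ladder heights have product equal to half the variance. This follows from the Wiener–Hopf factorization (Feller, 1971, Chapter XVIII). Here it gives $c_+c_-=(1-\lambda_1^2)/2$.

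Uniform approximation of bounded monotone functions carries over to their Stieltjes integrals. Letting $D\to\infty$, we obtain
$$4\lambda^2d_j=(1-\lambda_1^2)\int\frac{z^2}{\sinh^2z}\,dz+o(1).$$
If $\nu_j\ne0$, the integral is over the whole line and equals $\pi^2/3$. If $\nu_j=0$, it is over $|z|\ge2\lambda_1\lambda/(1-\lambda_1^2)$. In that case $1-\lambda_1^2$ may be replaced by one, since along subsequences either $\lambda_1\to0$ or both integrals tend to zero. $\square$
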